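\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\xc}{xc}

\title{On the Nonnegative Rank of Regular $n$-gons: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Vandaele, Gillis and Glineur that the slack matrix of the regular $n$-gon has nonnegative rank at most $2k$, where $k=\lceil\log_2 n\rceil$, and at most $2k-1$ if $n\le 3\cdot 2^{k-2}$. As in earlier proofs, a symmetry halves the problem at a cost of two. The simplification comes from the induction hypothesis, which concerns all runs of consecutive terms of a single sequence. As a result, (i)~the induction step is one trigonometric identity, and (ii)~no block decomposition, parity distinction or polyhedral theorem is needed. We also give a short proof of the lower bound of the same authors for the boolean rank of $n$-gons.
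\end{abstract}

\section{Introduction}

The extension complexity $\xc(P)$ of a polytope $P$ is the least number of facets of a polyhedron that can be mapped linearly onto $P$. The nonnegative rank $\rank_+(M)$ of a nonnegative matrix $M$ is the least inner dimension of a factorization $M=UV$ with $U,V\ge 0$. In other words, it is the least number of nonnegative vectors whose nonnegative combinations include all rows of $M$. Yannakakis~\cite{Y91} proved that, in positive dimension, $\xc(P)$ is the nonnegative rank of a slack matrix of $P$, whose $(i,j)$ entry is the slack of the $j$th vertex in the $i$th facet inequality.

\paragraph{Known bounds for regular $n$-gons}
Let $S_n$ be a slack matrix of the regular $n$-gon.

\emph{Lower bounds.} A rectangle of a nonnegative matrix is a submatrix without zeros. The least number of rectangles covering the positive entries, called the boolean rank, is at most the nonnegative rank. Vandaele, Gillis and Glineur~\cite{VGG} bounded it from below for polygons by refining Sperner's theorem. Counting faces gives an asymptotically stronger bound on $\rank_+(S_n)$, of about $1.44\log_2 n$~\cite{GG12,GGS}. Recent computations for small $n$ can be found in~\cite{BVG,EKS,Zhu}.

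\emph{Upper bounds.} Ben-Tal and Nemirovski~\cite{BTN} obtained an extension of logarithmic size for $n$ a power of two by folding the polygon repeatedly. Kaibel and Pashkovich~\cite{KP} used reflection relations to reach $2\lceil\log_2 n\rceil+2$ for every $n$. Fiorini, Rothvoss and Tiwary~\cite{FRT} reached $2\lceil\log_2 n\rceil$ by following each vertex and each facet through the folds. The main theorem of~\cite{VGG} states that, for $n\ge2$ and $k=\lceil\log_2 n\rceil$,
\begin{equation}\label{ub}
\rank_+(S_n)\le
\begin{cases}
2k-1 & \text{if } 2^{k-1}<n\le 2^{k-1}+2^{k-2},\\
2k & \text{if } 2^{k-1}+2^{k-2}<n\le 2^k.
\end{cases}
\end{equation}

\paragraph{Contribution of the Paper}
Our main contribution is a simpler proof of~\eqref{ub}. Halving at a cost of two is the idea behind all the constructions above, and stopping the recursion early is the idea of~\cite{VGG}. The same recursion was derived from reflection relations for polygons inscribed in a parabola by Bogomolov, Fiorini, Maksimenko and Pashkovich~\cite[Lemma~1]{BFMP}. Related factorizations of the matrix $[(i-j)^2]$ are due to Gillis and Glineur~\cite{GG12} and Hrube\v{s}~\cite{H12}.

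What we change is the statement proved by induction. The rows of $S_n$ are runs of consecutive terms of one sequence, and we generate \emph{all} runs of a given length at once. Only the length is halved, and the runs are never counted or matched. This removes the following parts of the earlier arguments.
\begin{itemize}
\item The proof in~\cite{VGG} halves both dimensions of a block of $S_n$. It needs two block shapes, a lemma on $2$-by-$2$ minors, sign checks for two corrections, and a matching of the rows and columns of the residual that depends on parity.
\item The proof in~\cite{FRT}, which can be adapted to give~\eqref{ub} as noted in~\cite{VGG}, constructs a sequence of axes. It then compares two folding sequences, one for a vertex and one for a facet, at each axis.
\item The geometric arguments of~\cite{BFMP,KP} construct an extension through a result on convex hulls of reflected polytopes. They reach the slack matrix only through the direction of Yannakakis' theorem that rests on linear programming duality.
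\end{itemize}

We also shorten the proof of the other result of~\cite{VGG}, the lower bound on the boolean rank. Like~\cite{VGG} and~\cite[Section~3]{Zhu}, we count permutations in the manner of Lubell~\cite{L66}. We count disjoint classes instead of using inclusion--exclusion, which avoids the two-variable minimization in the appendix of~\cite{VGG}.

Section~\ref{slack} fixes the notation. Section~\ref{lower} proves the lower bound and Section~\ref{upper} proves~\eqref{ub}; these two sections are independent of each other. Section~\ref{concl} concludes.

\section{The Slack Matrix and its Sequence}\label{slack}

Place vertex $j$ on the unit circle at angle $2j\pi/n$, and let facet $i$ join vertices $i-1$ and $i$. This facet lies at distance $\cos(\pi/n)$ from the origin, and its outer normal has angle $(2i-1)\pi/n$. Hence
\[
S_n(i,j)=c_{j-i},\qquad\text{where}\quad
c_t=\cos\frac{\pi}{n}-\cos\frac{(2t+1)\pi}{n}\ \ge\ 0\quad (t\in\mathbb Z).
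\]
For $n=2$ we take this as the definition. Any other slack matrix differs from this one by permutations and positive scalings, so it has the same nonnegative rank. The sequence $c$ is symmetric, that is, $c_{-1-t}=c_t$. Moreover, the formula for a difference of cosines gives
\begin{equation}\label{diff}
c_{t+s}-c_{t-s}=2\sin\frac{(2t+1)\pi}{n}\,\sin\frac{2\pi s}{n}
\end{equation}
whenever $t+s$ and $t-s$ are integers.

\section{A short proof of the lower bound for the boolean rank}\label{lower}

In this section indices are taken modulo $n$. With the numbering above, the $(i,j)$ entry of the slack matrix of any $n$-gon, regular or not, vanishes exactly when $i\in\{j,j+1\}$.

\begin{theorem}[\cite{VGG}]
If $n\ge3$ and $r$ rectangles cover the positive entries of the slack matrix of an $n$-gon, then
\[
n\le\frac{r-\lfloor r/2\rfloor}{r-1}\binom{r}{\lfloor r/2\rfloor}.
\]
\end{theorem}

\begin{proof}
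Let $A_i$ be the set of rectangles that meet row $i$, and $B_j$ the set of those that miss column $j$. Then $A_i\subseteq B_j$ if and only if $i\in\{j,j+1\}$. It follows that $A_i\subseteq A_l$ forces $i\in\{l-1,l\}\cap\{l,l+1\}$, that is, $i=l$. Likewise $B_j\subseteq B_l$ forces $j=l$. Also, $B_j\subseteq A_i$ is impossible, since $A_i$ would contain both $A_j$ and $A_{j+1}$. Thus, in the cycle
\[
A_1\subsetneq B_1\supsetneq A_2\subsetneq B_2\supsetneq\dots\subsetneq B_n\supsetneq A_1,
\]
only neighbors are comparable. In particular, each set has between $1$ and $r-1$ elements.

Say that a permutation of the $r$ rectangles \emph{visits} a set $X$ if its first $|X|$ entries form $X$. Let $N(X,Y)$ be the number of permutations that visit $X$ but not $Y$. A permutation visits no set of the cycle, one set, or two neighbors. So there is at most one set that it visits without visiting the next, and
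\begin{equation}\label{count}
\sum_{i=1}^n\bigl(N(A_i,B_i)+N(B_i,A_{i+1})\bigr)\le r!.
\end{equation}
Fix $i$, and let $a=|A_i|<b=|B_i|$. Of the $a!\,(r-a)!$ permutations visiting $A_i$, a fraction $\binom{r-a}{b-a}^{-1}\le\frac1{r-a}$ visit $B_i$. Of the $b!\,(r-b)!$ permutations visiting $B_i$, a fraction $\binom{b}{|A_{i+1}|}^{-1}\le\frac1b$ visit $A_{i+1}$. The least value of $p!\,q!$ with $p+q=r-1$ is $\mu=\lfloor r/2\rfloor!\,(r-1-\lfloor r/2\rfloor)!$, so
\begin{align*}
N(A_i,B_i)&\ge (r-a-1)\cdot a!\,(r-a-1)!\ge (r-a-1)\mu,\\
N(B_i,A_{i+1})&\ge (b-1)\cdot(b-1)!\,(r-b)!\ge a\mu.
\end{align*}
Now~\eqref{count} gives $n(r-1)\mu\le r!$, which is the claim.
\end{proof}

\section{A short construction of the nonnegative factorization of $S_n$}\label{upper}

The idea is that one half of each row of $S_n$ dominates the mirror image of the other half, and that the excess is always a multiple of the same vector. For example, two rows of $S_6/c_1$ are
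\begin{align*}
(0,0,1,2,2,1)&=(0,0,1,1,0,0)+(0,0,0,1,2,1),\\
(2,2,1,0,0,1)&=(1,0,0,0,0,1)+(1,2,1,0,0,0).
\end{align*}
Removing the excess leaves a palindrome, whose half is again a run of terms of the sequence.

Fix $n\ge2$. A \emph{window of length $m$} is a vector $(c_{a+1},\dots,c_{a+m})$ with $a\in\mathbb Z$. Since $c$ is symmetric, a window read backwards is a window. Let $\rho(m)$ be the least number of nonnegative vectors that generate all windows of length $m$ by nonnegative combinations. The unit vectors show that $\rho(m)\le m$. The rows of $S_n$ are windows, so $\rank_+(S_n)\le\rho(n)$.

\begin{lemma}\label{half}
For $1\le m\le n$, we have $\rho(m)\le\rho(\lceil m/2\rceil)+2$.
\end{lemma}

\begin{proof}
Label the $m$ coordinates by $s=-h,-h+1,\dots,h$, where $h=(m-1)/2$. Exactly $\lceil m/2\rceil$ labels are nonnegative. Let $G$ be a smallest generating set for the windows of length $\lceil m/2\rceil$, with coordinates indexed by these labels in increasing order. Put $u(s)=\sin(2\pi s/n)$ for $s>0$ and $u(s)=0$ otherwise. Then $u\ge0$, because $h<n/2$.

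A window of length $m$ has the form $x(s)=c_{t+s}$. By~\eqref{diff}, there is a number $\lambda$ such that $x(s)-x(-s)=\lambda\sin(2\pi s/n)$ for all $s$. Therefore
\begin{equation}\label{split}
x(s)\;=\;x(-|s|)+\lambda\,u(s)\;=\;x(|s|)-\lambda\,u(-s).
\end{equation}
Use the first expression if $\lambda\ge0$ and the second otherwise. Both $(x(-s))_{s\ge0}$ and $(x(s))_{s\ge0}$ are windows, so they are generated by $G$. Hence $x$ is generated by the $|G|+2$ nonnegative vectors $u(s)$, $u(-s)$ and $g(|s|)$ with $g\in G$, none of which depends on $x$.
\end{proof}

\begin{theorem}[\cite{VGG}]
The bound~\eqref{ub} holds for every $n\ge2$.
\end{theorem}

\begin{proof}
For $n=2$ it follows from $\rho(2)\le2$. For $n\ge3$, applying Lemma~\ref{half} $k-2$ times gives
\[
\rank_+(S_n)\le\rho(n)\le 2(k-2)+\bigl\lceil n/2^{k-2}\bigr\rceil.
\]
The last term is $3$ in the first case of~\eqref{ub} and $4$ in the second.
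\end{proof}

\begin{remark}
The proof gives the factorization $S_n=UV$ explicitly: the rows of $V$ are the generators, and~\eqref{split} supplies the entries of $U$. For $n=9$ the successive lengths are $9,5,3$. With $w_s=\sin(2\pi s/9)$, we obtain
\[
V=\begin{pmatrix}
1&0&0&0&1&0&0&0&1\\
0&1&0&1&0&1&0&1&0\\
0&0&1&0&0&0&1&0&0\\
w_2&w_1&0&0&0&0&0&w_1&w_2\\
0&0&0&w_1&w_2&w_1&0&0&0\\
w_4&w_3&w_2&w_1&0&0&0&0&0\\
0&0&0&0&0&w_1&w_2&w_3&w_4
\end{pmatrix},
\]
which is the right factor found in~\cite{VGG}, up to a scaling of the rows.
\end{remark}

\section{Conclusion}\label{concl}

We have given short, self-contained proofs of both bounds of~\cite{VGG}. The upper bound uses only three facts about the sequence $c$: it is nonnegative, it is symmetric, and $c_{t+s}-c_{t-s}$ is a function of $t$ times a function of $s$ that is nonnegative for $0\le s<n/2$. The same proof therefore applies to $c_t=t^2$, that is, to the distance matrices studied in~\cite{GG12,H12}. It does not address the conjecture of~\cite{VGG} that~\eqref{ub} is tight for regular polygons.

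\end{document}
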